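# How Much Anchoring Can Two Lists Survive? Sharp Limits on Joint Decision-making

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm ranks $n$ items and shows its top $k$ to a human, who picks one. Donahue, Gollapudi and Kollias proved that, under Mallows noise, the pair can outperform both of its members when the human ranks independently, and cannot when she is completely anchored on the algorithm's ranking. They studied anchoring weights $w\in(0,1)$ by simulation. We determine how far their impossibility theorem extends. Complementarity is attainable whenever $w<(n-k)/(n+1)$, so no weight below $1$ rules it out. This threshold is exact once $n/k$ exceeds an absolute constant: at or above it, no pair of accuracies gives complementarity. For all $n$ and $k$, we prove impossibility when $1-w\le (k-1)/(2(n-1))$. For equally accurate agents, the independent weight $1-w$ that is needed equals, up to constant factors, the probability that the shortlist contains the best item. The largest possible benefit under strong anchoring is $\Theta((1-w)^2/k)$. Finally, we construct Gaussian random utility instances that remain complementary beyond the Mallows threshold.

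## 1 Introduction

We start from an example.

> Bruno is a mechanic looking for the cause of an engine fault. A diagnostic tool ranks the $n$ possible causes and displays the first $k$, and Bruno chooses one to repair. He has evidence of his own, but the tool's ordering pulls on his judgment. His workshop cannot remove this habit, although it can change the tool or the length of the list. How strong can the pull become before no such change lets Bruno and the tool do better together than apart?

Donahue, Gollapudi and Kollias [4] model this pull by a weight $w\in[0,1]$ and prove theorems at the two endpoints. At $w=0$, equally accurate agents using a list of two items achieve *complementarity*: they find the best item more often than either does alone. At $w=1$, the joint system is worse than the algorithm, whatever the accuracies. Their simulations with five items find complementarity when $w$ or $k$ is small. One might therefore expect the impossibility theorem to extend to all $w$ above some constant, such as $1/2$.

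It does not. We show that, for all $w$ above an absolute constant $w_0<1$ and all $2\le k<n$,

$$\text{some pair of accuracies gives complementarity}\iff k+1<(1-w)(n+1).$$

The reason is that the shortlisted items are adjacent in the algorithm's ranking but can be far apart in the human's. Overruling the algorithm then discards little information, and even a small independent component in the human's judgment can pay for it.

Section 2 reviews related work, Section 3 gives the model, and Section 4 develops three tools. Section 5 fixes the accuracies and shows that tolerance for anchoring is governed by the recall of the shortlist. Section 6 lets the accuracies vary and proves the threshold above, together with an explicit bound for every $n$ and $k$. Section 7 shows that the threshold does not carry over to Gaussian noise, and Section 8 lists what remains open. Full proofs are in Appendix A.

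## 2 Related work

The model is due to [4], and the notion of complementarity to Bansal et al. [2]. Our arguments that exchange two items descend from the best-item mapping of [4]. Song, Shahkar, Donahue and Ray Chaudhury [11] extend the unanchored model to misaligned preferences. Kleinberg and Raghavan [7] use the same noise models to study competing firms. We know of no earlier theorem for the model of [4] with $0<w<1$.

Dependence between agents is known to limit complementarity in other models. Parasurama and Ipeirotis [10] find a critical level of agreement for two-stage screening with jointly Gaussian scores and cutoffs. Guo, Wu and Yiu [6] give an error-correlation threshold for confidence-based aggregation, and observe that it tightens as accuracy grows. Amin et al. [1] study a human who neglects the correlation between her signal and the algorithm's. McLaughlin and Spiess [9] study recommendations that act as defaults. These results do not describe how the tolerable dependence varies with the number of items and the length of the list.

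On the technical side, the anchored distribution is a Mallows model with two centers, of the kind considered by Lebanon and Lafferty [8]. We compare it with ordinary Mallows models using the FKG inequality [5] and standard insertion properties [3].

## 3 Models and notation

### 3.1 Human-algorithm collaboration model

The true order of the items is $\pi^*=(x_1,\dots,x_n)$, and $2\le k<n$. The algorithm draws a ranking $\sigma$ and presents the set $S$ of its first $k$ items. The human draws a ranking $\tau$, and the first member of $S$ in $\tau$ *wins*.

Let $P_c$ be the probability that $x_1$ wins. Let $P_a$ and $P_h$ be the probabilities that the algorithm and the human rank $x_1$ first when working alone. A human working alone has no anchor. Complementarity means $P_c>\max(P_a,P_h)$.

### 3.2 Noise model

Let $d$ be the Kendall tau distance. The algorithm has accuracy $a>0$ and the human has accuracy $\phi>0$. As in [4],

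$$\Pr(\sigma)\propto e^{-a\,d(\pi^*,\sigma)},\qquad \Pr(\tau\mid\sigma)\propto e^{-b\,d(\pi^*,\tau)-c\,d(\sigma,\tau)},$$

where we abbreviate

$$\varepsilon=1-w,\qquad b=\varepsilon\phi,\qquad c=w\phi,\qquad \gamma=c-b=(1-2\varepsilon)\phi .$$

Write $[j]_t=\sum_{i=0}^{j-1}e^{-ti}$. We use two standard facts about a Mallows ranking with any real parameter $t$. Both follow by splitting the inversion count.

- The first item of the center is in position $r$ with probability $e^{-t(r-1)}/[n]_t$. The order of the other items is independent of $r$ and is Mallows with parameter $t$.
- The relative order of an initial or final segment of the center is Mallows with parameter $t$.

Thus $P_a=1/[n]_a$ and $P_h=1/[n]_\phi$. Let $p(\sigma)=\Pr(x_1\text{ wins}\mid\sigma)$, and let $\mathbb E_r$ denote expectation given $\sigma_r=x_1$. Then

$$\frac{P_c}{P_a}=\sum_{r=1}^k e^{-a(r-1)}\,\mathbb E_r\,p(\sigma).\tag{1}$$

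The *recall* of the shortlist is $\rho=\Pr(x_1\in S)=(1-e^{-ak})/(1-e^{-an})$. It satisfies

$$\rho\ge k/n,\qquad\text{and}\qquad ak\le 2\rho\ \text{ whenever }\rho\le 1/2.\tag{2}$$

The second bound follows from $\rho\ge1-e^{-ak}$. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

## 4 Preliminary tools: comparing anchored and ordinary rankings

For $0<w<1$, the normalizing constant of $\Pr(\tau\mid\sigma)$ depends on $\sigma$. Outcomes with different algorithmic rankings therefore cannot be compared just by counting inversions. Our first tool avoids this constant by looking only at the positions occupied by the top of $\sigma$.

For a vector of positions $t_1<\dots<t_j$, let $A=\sum_i(t_i-i)$. Let $Q_s$ be the law on such vectors proportional to $e^{-sA}$. It is the law of the positions of the first $j$ items of the center in a Mallows ranking with parameter $s$.

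**Lemma 1 (Comparison).** *Let $f$ be a coordinatewise increasing function of the sorted positions in $\tau$ of the first $j$ items of $\sigma$. Then $\mathbb E_{Q_\phi}f\le \mathbb E[f\mid\sigma]\le\mathbb E_{Q_\gamma}f$.*

This yields a closed-form bound for all parameters.

**Lemma 2 (Global bound).**
$$P_c\le P_aP_h\,\frac{[k]_{a+\gamma}\,[n]_\gamma}{[k]_\gamma}.$$

For the exact threshold we also need an expansion whose error is uniform in $n$ and $k$. Suppose $x_1\in S$, and define the following for each position $i>k$.

- $s_i$ is the number of members of $S$ ahead of the item $\sigma_i$ in $\tau$.
- $G_i=\mathbb E[g(s_i)\mid\sigma]$, where $g(0)=0$ and $g(s)=1-s/k$ for $s\ge1$.
- $\xi_i$ is the fraction of $S\setminus\{x_1\}$ that is truly worse than $\sigma_i$, minus the fraction that is truly better.

Set
$$T=\frac{k-1}2+\frac1k\sum_{r=1}^k\mathbb E_r\sum_{i>k}G_i(1+\xi_i),\qquad T_0=\frac{(k-1)(n+1)}{2(k+1)} .$$

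**Lemma 3 (Expansion).** *If $\eta=(a+\phi)k+bn\le1$, then*
$$P_c/P_a=1-a(k-1)/2+bT+O(\eta^2).$$

The term $a(k-1)/2$ is the cost of letting the human overrule the algorithm, and $bT$ is the value of her own evidence. The lemma does not require $an$ or $\phi n$ to be small.

## 5 Complementarity at a given accuracy

We first fix the agents and ask how much independence the human needs.

**Theorem 1.** *There are absolute constants $C_1,\kappa>0$ such that the following hold for all $2\le k<n$.*

*(a) For any accuracies, if $1-w\le\rho/20$, then $P_c<\max(P_a,P_h)$.*

*(b) For equal accuracies, if $1-w\ge C_1\rho$, then complementarity holds, and*
$$P_c/P_a\ge \exp\big(\kappa(1-w)\min(1,\phi n)\big).$$

*Proof sketch.* Part (a) follows from Lemma 2. For part (b), we exchange $x_1$ with the winner in $\tau$. The anchor charges $O(\phi k)$ for this, because only pairs inside $S$ affect the change in $d(\sigma,\tau)$. The exchange also corrects $\Omega(k/\rho)$ true inversions on average, each worth $(1-w)\phi$. ∎

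For equally accurate agents, the required independence is thus proportional to the recall. The same theorem determines how much can be gained under strong anchoring.

**Corollary 1.** *For $39/40\le w<1$ and $k\ge2$, the supremum of $P_c-\max(P_a,P_h)$ over all $n>k$ and all accuracies is $\Theta((1-w)^2/k)$.*

## 6 The limit of tolerable anchoring

Call $(n,k,w)$ *attainable* if some accuracies $a,\phi>0$ give complementarity. The anchoring theorem of [4] implies that $(n,k,1)$ is never attainable.

### 6.1 Complementarity under strong anchoring

**Theorem 2.** *If $w<(n-k)/(n+1)$, then all sufficiently small equal accuracies give complementarity.*

For example, $w=0.9$ is attainable with $k=2$ and $n=30$.

### 6.2 Impossibility for all accuracies

The next bound is explicit and applies to every list length.

**Theorem 3.** *If $1-w\le\dfrac{k-1}{2(n-1)}$, then $(n,k,w)$ is not attainable.*

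Theorems 2 and 3 locate the critical value of $1-w$ within a factor $2(k+1)/(k-1)\le6$. Our main result closes this gap for lists that are short relative to $n$.

**Theorem 4.** *There is an absolute constant $C$ such that, whenever $n\ge Ck$, the triple $(n,k,w)$ is attainable if and only if*
$$w<\frac{n-k}{n+1}.$$

*Proof sketch.* At or above the threshold, Theorem 1(a) and Lemma 2 confine any complementary instance to accuracies $O(1/n)$, where Lemma 3 applies. For uniform rankings, $T=T_0$. A convexity argument shows that anchoring does not spread the shortlist further apart in $\tau$, up to a negligible error. Meanwhile, an accurate algorithm shortlists strong rivals, which lowers $T$ by $\Omega(an^2)$. This loss exceeds all error terms. ∎

**Corollary 2.** *There is $w_0<1$ such that, for all $w\ge w_0$ and all $2\le k<n$, the triple $(n,k,w)$ is attainable if and only if $k+1<(1-w)(n+1)$.*

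In this range, some list length permits complementarity exactly when $(1-w)(n+1)>3$.

## 7 Random Utility Model

In the Gaussian model of [4], the items have values $\mu_1>\dots>\mu_n$. The algorithm sorts independent scores $N(\mu_i,1)$. Given $\sigma$, an equally accurate human sorts independent scores $N((1-w)\mu_i+w\mu_j,1)$, where $j$ is the position of $x_i$ in $\sigma$. The simulations in [4] show similar behavior in the two noise models, but their limits differ.

**Theorem 5.** *If $(1-w)^2>\dfrac{k}{n(n-k+1)}$, then some values $\mu_1>\dots>\mu_n$ give complementarity in the Gaussian model.*

For $n\ge Ck$, an independent weight of order $\sqrt k/n$ therefore suffices under Gaussian noise, while Mallows noise requires more than $(k+1)/(n+1)$.

## 8 Discussion and future work

The anchoring weight alone does not decide whether collaboration can help. It must be compared with the share of items shown, or, for given agents, with the recall of the shortlist.

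Two questions remain open. First, our proof gives a very large value of $C$. We conjecture that Theorem 4 holds for all $2\le k<n$, but for $n<Ck$ we have only the bounds of Theorems 2 and 3. Second, Theorem 5 is a construction, and we have not proved a matching impossibility result for Gaussian noise.

## References

1. S. Amin, A. Bennouna, D. Huttenlocher, D. Kong, L. Lyu, A. Ozdaglar. A Bayesian framework for human-AI collaboration: complementarity and correlation neglect. arXiv:2602.14331.
2. G. Bansal et al. Does the whole exceed its parts? The effect of AI explanations on complementary team performance. CHI 2021.
3. J.-P. Doignon, A. Pekeč, M. Regenwetter. The repeated insertion model for rankings. *Psychometrika* 69, 2004.
4. K. Donahue, S. Gollapudi, K. Kollias. When are two lists better than one? Benefits and harms in joint decision-making. AAAI 2024. arXiv:2308.11721.
5. C. Fortuin, P. Kasteleyn, J. Ginibre. Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.* 22, 1971.
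6. D. Guo, J. Wu, S.-M. Yiu. When can human-AI teams outperform individuals? Tight bounds with impossibility guarantees. arXiv:2605.08710.
7. J. Kleinberg, M. Raghavan. Algorithmic monoculture and social welfare. *PNAS* 118, 2021.
8. G. Lebanon, J. Lafferty. Cranking: combining rankings using conditional probability models on permutations. ICML 2002.
9. B. McLaughlin, J. Spiess. Algorithmic assistance with recommendation-dependent preferences. arXiv:2208.07626.
10. P. Parasurama, P. Ipeirotis. The agreement trap in human-AI decision-making. arXiv:2612.17588.
11. J. Song, P. Shahkar, K. Donahue, B. Ray Chaudhury. Human-AI collaboration with misaligned preferences. arXiv:2511.02746.

## Appendix A: Proofs

We use two elementary facts about the sums $[j]_t$.

**Monotonicity.** Let $I$ have law proportional to $e^{-ti}$ on $\{0,\dots,j-1\}$. Then $[j]_{t+s}/[j]_t=\mathbb Ee^{-sI}$. For $s\ge0$, this ratio decreases in $j$ and $s$ and increases in $t$. In particular, $[n]_t/[k]_t$ decreases in $t$.

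**A logarithmic bound.** The function $\psi(x)=x/(e^x-1)$ is convex and lies between $e^{-x}$ and $1$ for $x>0$. Since $-t\frac{d}{dt}\log[n]_t=\psi(t)-\psi(nt)$,

$$\log\frac{[n]_s}{[n]_t}\le(1-e^{-nt})\log\frac ts\qquad(0<s\le t).\tag{3}$$

Items outside $S$ are called *outsiders*.

### Proof of Lemma 1

The FKG inequality [5] states the following. If a positive probability measure $\nu$ on a finite distributive lattice satisfies $\nu(x\vee y)\nu(x\wedge y)\ge\nu(x)\nu(y)$, then any two increasing functions have nonnegative covariance. Position vectors form a distributive lattice under the coordinatewise order, and every $Q_s$ satisfies the condition with equality.

Condition on the relative order in $\tau$ of the first $j$ items of $\sigma$, and on the relative order of the remaining items. Increasing one coordinate by one moves one of the $j$ items behind an adjacent remaining item. This raises $d(\sigma,\tau)$ by $1$ and changes $d(\pi^*,\tau)$ by $\pm1$. The probability is multiplied by $e^{-\phi}$ or $e^{-\gamma}$.

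The conditional law therefore has an increasing density with respect to $Q_\phi$ and a decreasing density with respect to $Q_\gamma$. Apply FKG to $f$ and each density, and average over the conditioning. ∎

### Proof of Lemma 2

Fix $\sigma$ with $\sigma_r=x_1$ and $r\le k$, and delete $x_1$ to obtain $\sigma'$. For a ranking $\tau'$ of $x_2,\dots,x_n$, let $t_1$ be the earliest position held by one of the first $k-1$ items of $\sigma'$. Let $N(t)$ count the first $r-1$ items of $\sigma'$ among the first $t$ items of $\tau'$.

Inserting $x_1$ after $t$ items of $\tau'$ adds $t$ to the distance from the true order. It adds $r-1+t-2N(t)$ to the distance from the anchor. Item $x_1$ wins exactly when $t<t_1$, and in that case $N(t)=0$. Let $\mathbb E'$ refer to the anchored model on $x_2,\dots,x_n$ with anchor $\sigma'$. Then

$$p(\sigma)=\frac{\mathbb E'\sum_{0\le t<t_1}e^{-\phi t}}{\mathbb E'\sum_{t=0}^{n-1}e^{-\phi t+2cN(t)}} .$$

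The sum in the numerator increases in the positions of the first $k-1$ items of $\sigma'$. The sum in the denominator decreases in the positions of the first $r-1$. By Lemma 1, the ratio can only grow if we draw $\tau'$ from the Mallows law with center $\sigma'$ and parameter $\gamma$.

Now use the identity
$$-\phi t+2cN=-\gamma(t-2N)-2b(t-N).$$
Let $\mathbb E^*$ refer to the Mallows law on all $n$ items with center $\sigma$ and parameter $\gamma$. Let $V=t-N(t)$, the number of items behind $x_1$ in $\sigma$ but ahead of it in $\tau$. The identity gives

$$p(\sigma)\le\frac{\mathbb E^*[\mathbf 1\{x_1\text{ wins}\}e^{-2bV}]}{\mathbb E^*e^{-2bV}}.$$

The first $k$ items of $\sigma$ are in Mallows order, so the numerator is at most $e^{-\gamma(r-1)}/[k]_\gamma$. The last $n-r+1$ items are also in Mallows order, so the denominator is
$$[n-r+1]_\phi/[n-r+1]_\gamma\ge[n]_\phi/[n]_\gamma .$$
Substituting into (1) proves the lemma. ∎

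With $m=\min(a,\phi)$, the lemma can be written as

$$\frac{P_c}{\max(P_a,P_h)}\le U:=\frac{[k]_{a+\gamma}}{[k]_\gamma}\cdot\frac{[n]_\gamma}{[n]_m}.\tag{4}$$

In particular, $U<1$ whenever $m\le\gamma$.

### Proof of Lemma 3

Fix $\sigma$ with $\sigma_r=x_1$ and $r\le k$. Condition on the position in $\tau$ of every outsider. It remains to assign the members of $S$ to the $k$ free slots, and an assignment has probability proportional to $e^{-H}$ for an energy $H$.

Every member precedes every outsider in $\sigma$, so member-outsider pairs contribute a constant to $d(\sigma,\tau)$. We may therefore take $H$ to be a sum of

- one term of size at most $\phi$ for each pair of members, and
- one term of size at most $bn$ for each member, counting its true inversions with outsiders.

The terms involving any one member have total size at most $\eta$. Exchanging two members thus changes $H$ by $O(\eta)$. Any two placements of a given set of at most three members are related by at most three exchanges of slots. So their joint placement is uniform up to a factor $1+O(\eta)$.

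For $x\in S$, let $\theta_x$ exchange $x$ and $x_1$. It is a bijection from $\{x\text{ wins}\}$ to $\{x_1\text{ wins}\}$. Hence, under the conditioning,

$$k\Pr(x_1\text{ wins})=\sum_{x\in S}\mathbb E\big[\mathbf 1\{x\text{ wins}\}e^{H-H\circ\theta_x}\big]=1+\sum_{x\in S}\mathbb E\big[\mathbf 1\{x\text{ wins}\}(H-H\circ\theta_x)\big]+O(\eta^2).$$

Each term of $H-H\circ\theta_x$ depends on the slots of $x$, $x_1$ and at most one other member. These terms have total size $O(\eta)$. Replacing $\mathbb E$ by the uniform expectation $\mathbb E_{\rm u}$ therefore costs $O(\eta^2/k)$ for each $x$. After the replacement, the sum equals $\mathbb E_{\rm u}H-\mathbb E_{\rm u}[H\mid x_1\text{ wins}]$, which we now compute.

Pairs inside $S$ contribute $b(k-1)/2+c\big((k+1)/2-r\big)$.

Consider an outsider $\sigma_i$, which has $s_i$ slots ahead of it. Conditioning on $x_1$ winning raises the probability that $x_1$ precedes $\sigma_i$ by $g(s_i)$. It lowers the corresponding probability for each other member by $g(s_i)/(k-1)$. So $\sigma_i$ contributes $b\,g(s_i)(1+\xi_i)$.

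Averaging over the positions of the outsiders gives

$$k\,p(\sigma)=1+c\Big(\frac{k+1}2-r\Big)+b\Big(\frac{k-1}2+\sum_{i>k}G_i(1+\xi_i)\Big)+O(\eta^2).$$

Both first-order terms are $O(\eta)$. Substitute into (1), using $e^{-a(r-1)}=1-a(r-1)+O(\eta^2)$. The terms in $c$ sum to zero over $r$, and the lemma follows. ∎

### Proof of Theorem 1(a)

By (4), we may assume $\gamma<m$. Since $\varepsilon\le1/20$, we have $\gamma\ge(1-2\varepsilon)m\ge0.9m$.

**High accuracy: $m\ge1$.** Let $q=e^{-m}$ and $z=e^{-\gamma}$, so that $z^2\le q^{1.8}<q/2$. By monotonicity, replacing $k$ by $2$ and $n$ by $\infty$ increases $U$. Since $a>\gamma$,

$$U\le\frac{1+z^2}{1+z}\cdot\frac{1-q}{1-z}<\frac{(1+q/2)(1-q)}{1-q/2}<1 .$$

**Low accuracy: $m<1$.** Let $s=\min(a,1)$, so that $\gamma<s\le a$. By monotonicity,

$$\frac{[k]_{a+\gamma}}{[k]_\gamma}\le\frac{[k]_{2s}}{[k]_s}=1-\frac{1-e^{-s(k-1)}}{e^s+1}\le1-\frac{1-e^{-ak}}8 .$$

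The last step uses $1-e^{-s(k-1)}\ge(1-e^{-ak})/2$. This holds by concavity if $s=a$, and because $1-1/e>1/2$ if $s=1$. By (3),

$$\log\frac{[n]_\gamma}{[n]_m}\le(1-e^{-an})\frac{2\varepsilon}{1-2\varepsilon}\le(1-e^{-an})\frac\rho9=\frac{1-e^{-ak}}9 .$$

Together these give $\log U<0$. ∎

### Proof of Theorem 1(b)

Here $a=\phi$. Take $C_1\ge64$ and put $L=\min(n,\lfloor1/\phi\rfloor)$. Since $\rho\le\varepsilon/C_1$, (2) gives

$$L\ge\frac k{4\rho}\ge\frac{C_1k}{4\varepsilon}\ge16k,\qquad [n]_\phi\le2L,\qquad \phi L\ge\tfrac12\min(1,\phi n).$$

**Exchanging with the winner.** Suppose $x_1\in S$. If $x_j$ wins, let $M$ count the items $x_l$ with $1<l<j$ that lie between $x_j$ and $x_1$ in $\tau$. For $j\ne1$, exchanging $x_j$ and $x_1$ lowers $d(\pi^*,\tau)$ by $1+2M$ and changes $d(\sigma,\tau)$ by at most $2k$. Summing over the $k$ possible winners gives
$$k\,p(\sigma)\ge e^{-2\phi k}\,\mathbb E[e^{2bM}\mid\sigma].$$
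By (1) and Jensen's inequality,

$$\log(P_c/P_a)\ge2b\min_{r\le k}\mathbb E_rM-3\phi k.\tag{5}$$

We will show that $\mathbb E_rM=\Omega(L)$.

**Reinsertion.** To *reinsert* an item means to resample its position given the order of all other items. This preserves the law of $\tau$ given $\sigma$. It has two further properties.

(i) Any item lands in any given position $t\le L$ with probability at most $e/L$. Indeed, the weights of the first $L$ positions are within a factor $e^{\phi L}\le e$ of one another.

(ii) An item among the first $L$ of both $\pi^*$ and $\sigma$ lands in each position $t\le L$ with probability at least $\lambda/L$, where $\lambda=e^{-3}/2$. Indeed, fewer than $L$ items precede it in each center. Relative to position $1$, position $t+1$ therefore has weight between $e^{-\phi t}$ and $e^{-\phi t+2\phi L}$.

**One pair of items.** Call $(l,j)$ *admissible* for $\sigma$ if $1<l<j\le L$, $x_j\in S$, and $x_l$ is among the first $L$ items of $\sigma$. Fix such a pair. Let $D=\lfloor L/(8k)\rfloor$, so that $L/(16k)\le D\le L/16$.

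By (i), the first $D$ positions of $\tau$ contain no member of $S$ with probability at least $1-e/8>1/2$. Now perform three reinsertions in turn.

1. Reinsert $x_l$. It lands in $(D,L/2]$ with probability at least $\lambda/4$.
2. Reinsert $x_1$. It lands in $(L/2,L]$ with probability at least $\lambda/2$.
3. Reinsert $x_j$. It lands in $[1,D]$ with probability at least $\lambda/(16k)$.

Suppose all four events occur. After step 2, the first $D-1$ positions avoid $S\cup\{x_l\}$, and $x_l$ precedes $x_1$. After step 3, $x_j$ wins and $x_l$ lies between $x_j$ and $x_1$. The final ranking has the same law as $\tau$, so each admissible pair contributes $\Omega(1/k)$ to $\mathbb E[M\mid\sigma]$.

**Counting pairs.** Given $\sigma_r=x_1$, the order $\sigma'$ of the other items is Mallows with parameter $\phi$. The argument for (ii) applies to it, with both centers equal to the true order. Fix $1<l<j\le L$, and reinsert $x_l$ and then $x_j$ in $\sigma'$. With probability $\Omega(k/L)$ they land in $[1,L/2]$ and $[1,k-1]$, respectively, which makes $(l,j)$ admissible.

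There are $\Omega(L^2)$ pairs, so $\mathbb E_rM\ge\kappa_1L$ for an absolute constant $\kappa_1>0$. If also $C_1\ge12/\kappa_1$, then (5) gives
$$\log(P_c/P_a)\ge\phi(2\kappa_1\varepsilon L-3k)\ge\kappa_1\varepsilon\phi L .$$
Take $\kappa=\kappa_1/2$. ∎

### Proof of Corollary 1

If complementarity holds, Theorem 1(a) gives $\rho<20\varepsilon\le1/2$. Then $ak\le1$ by (2), so $P_a=\rho/[k]_a=O(\varepsilon/k)$. By Lemma 2 and (3),
$$P_c\le P_a[n]_\gamma/[n]_\phi\le P_a/(1-2\varepsilon).$$
Hence $P_c-P_a=O(\varepsilon^2/k)$.

Conversely, take $n=\lceil2C_1k/\varepsilon\rceil$ and $a=\phi=1/n$. Then $\rho\le2k/n\le\varepsilon/C_1$ and $P_a\ge1/n$. Theorem 1(b) gives $P_c-P_a\ge\kappa\varepsilon/n=\Omega(\varepsilon^2/k)$. ∎

### Proof of Theorem 2

Fix $n,k,w$ and let $a=\phi\to0$. The rankings become independent and uniform. Then $s_i$ becomes uniform on $\{0,\dots,k\}$, so $G_i\to(k-1)/(2(k+1))$ for every $\sigma$. Also $\mathbb E_r\xi_i\to0$. Thus $T\to T_0$, and Lemma 3 gives

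$$\frac{P_c}{P_a}=1+\phi\,\frac{k-1}2\Big(\frac{(1-w)(n+1)}{k+1}-1\Big)+o(\phi).$$

The coefficient of $\phi$ is positive exactly when $w<(n-k)/(n+1)$. Since $P_a=P_h$, the theorem follows. ∎

### Proof of Theorem 3

The hypothesis gives $\gamma\ge m(n-k)/(n-1)$. By (4),
$$U\le\frac{[k]_{m+\gamma}[n]_\gamma}{[k]_\gamma[n]_m},$$
and the right side decreases in $\gamma$. It suffices to bound it by $1$ when $(n-1)\gamma=(n-k)m$. The right side equals

$$\prod_{i=1}^3\frac{1-e^{-u_i}}{1-e^{-v_i}},\qquad u=\big(k(m+\gamma),\,n\gamma,\,m\big),\quad v=\big(m+\gamma,\,k\gamma,\,nm\big).$$

The two triples have the same sum $\alpha$ and the same product $\beta$. We use the standard device of varying the remaining symmetric function. Let
$$R_y(t)=t^3-\alpha t^2+yt-\beta,$$
and let $y_u$ and $y_v$ be the values of $y$ for which the roots are $u$ and $v$. Since $k(n-k)\ge n-1$, every $v_i$ is at least $m$. Hence

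$$(y_u-y_v)m=R_{y_u}(m)-R_{y_v}(m)=\prod_i(v_i-m)\ge0 .$$

The positive roots of $R_y$ solve $y=\alpha t-t^2+\beta/t$. This function of $t$ runs from $+\infty$ to $-\infty$ and has a strictly concave derivative. So the values of $y$ giving three positive roots, counted with multiplicity, form a closed interval, and the roots are distinct in its interior.

For $y_v<y<y_u$, the roots $t_i$ satisfy $dt_i/dy=-t_i/R_y'(t_i)$. Therefore

$$\frac d{dy}\sum_i\log(1-e^{-t_i})=-\sum_i\frac{\psi(t_i)}{\prod_{j\ne i}(t_i-t_j)}\le0,$$

because the last sum is a second divided difference of the convex function $\psi$. The product for $u$ is thus at most the product for $v$, and $U\le1$. ∎

### Proof of Theorem 4

We first bound $T$.

**Lemma 4.** *If $n\ge4k$, $an\le60$, $\phi n\le120$ and $bn\le1$, then $T\le T_0+O(bn^2)-\Omega(an^2)$.*

*Proof.* We treat $\sum_iG_i$ and $\sum_iG_i\xi_i$ separately.

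**The spread of the shortlist.** For $0\le s\le k$, let $Y_s$ count the outsiders with exactly $s$ members of $S$ ahead of them in $\tau$. For the position vector of $S$, we have $A=\sum_s(k-s)Y_s$. Hence

$$\sum_{i>k}g(s_i)=\sum_sg(s)Y_s=A/k-Y_0 .$$

Both $A$ and $Y_0$ are increasing functions of the position vector. By Lemma 1,
$$\sum_{i>k}G_i\le\mathbb E_{Q_\gamma}A/k-\mathbb E_{Q_\phi}Y_0 .$$

The normalizing constant of $Q_t$ is the Gaussian binomial coefficient $\prod_{i=1}^k[n-k+i]_t/[i]_t$. For $j\le n$, the second derivative of $\log[j]_t$ is a variance and lies in $[0,n^2]$. Thus $-\frac d{dt}\mathbb E_{Q_t}A\le kn^2$. Since $\phi-\gamma=2b$,

$$\sum_{i>k}G_i\le\sum_sg(s)\,\mathbb E_{Q_\phi}Y_s+2bn^2 .$$

Let $Z_j$ be the total weight $\sum e^{-\phi\sum_s(k-s)Y_s}$ of nonnegative integer vectors $(Y_0,\dots,Y_k)$ with sum $j$. Subtracting $u$ from $Y_s$ computes $Q_\phi(Y_s\ge u)$ and gives

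$$\mathbb E_{Q_\phi}Y_s=\sum_{u=1}^{n-k}e^{-\phi(k-s)u}\,\frac{Z_{n-k-u}}{Z_{n-k}} .$$

This sequence is increasing and convex in $s$. It is therefore a nonnegative combination of the constant sequence and the sequences $(s-j)_+$ for $0\le j<k$. With constant weights, the weighted average of $g$ is $(k-1)/(2(k+1))$. With weights $(s-j)_+$, it is

$$\frac{k-j-1}{3k}\le\frac{k-1}{2(k+1)},$$

where we use $k\ge2$. Since $\sum_sY_s=n-k$, we conclude that

$$\frac{k-1}2+\sum_{i>k}G_i\le T_0+2bn^2.\tag{6}$$

**The strength of the rivals.** Exchanging two items changes a Kendall tau distance by less than $2n$. As $\phi n\le120$, any three items take each relative order in $\tau$ with probability $\Omega(1)$, whatever $\sigma$ is. Moreover,
$$g(s_i)\ge\frac{s_i(k-s_i)}{k(k-1)}.$$
The right side is the fraction of ordered pairs of distinct members whose first item precedes $\sigma_i$ in $\tau$ and whose second follows it. So $G_i=\Omega(1)$ for every $\sigma$.

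Fix $r\le k$, a position $j\le k$ other than $r$, and a position $i>k$. Pair up the rankings with $\sigma_r=x_1$ by exchanging the items in positions $j$ and $i$. In each pair $\{\sigma,\tilde\sigma\}$, let $\sigma$ have the better of the two items in position $j$. Let $B$ count the items that lie between these two both in position and in true rank. Then $B$ is the same for $\sigma$ and $\tilde\sigma$, and
$$\Pr(\tilde\sigma)/\Pr(\sigma)=e^{-a(1+2B)}.$$

Exchanging the same two items in $\tau$ as well preserves $s_i$ and the distance to the anchor. It changes $d(\pi^*,\tau)$ by less than $2n$. Hence $G_i(\tilde\sigma)\le e^{4bn}G_i(\sigma)=G_i(\sigma)+O(bn)$.

Let $\chi=1$ if the item in position $j$ is truly worse than the item in position $i$, and $\chi=-1$ otherwise. The conditional mean of $G_i\chi$ on the pair $\{\sigma,\tilde\sigma\}$ is at most

$$-G_i(\sigma)\tanh\frac{a(1+2B)}2+O(bn)\le-\Omega(aB)+O(bn),$$

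where we use $aB\le60$.

Since $an\le60$, the items of $\sigma$ in any three positions other than $r$ take each true relative order with probability $\Omega(1)$, given $\sigma_r=x_1$. Applying this to the positions $j,l,i$ for each $k<l<i$ gives $\mathbb E_rB=\Omega(i-k-1)$. Now $\xi_i$ is the average of $\chi$ over $j$. Averaging over $j$ and summing over $i$, we obtain

$$\mathbb E_r\sum_{i>k}G_i\xi_i\le O(bn^2)-\Omega(an^2).\tag{7}$$

Adding (6) and (7) and averaging over $r$ proves the lemma. ∎

Theorem 2 gives one direction of Theorem 4. For the other, suppose that $n\ge Ck$, that $\varepsilon\le(k+1)/(n+1)$, and that complementarity holds. We derive a contradiction when $C$ is large.

**Confining the accuracies.** Note that $\varepsilon\le3k/(2n)$. By Theorem 1(a) and (2),

$$k/n\le\rho<20\varepsilon\le30k/n\le1/2 .$$

So $\varepsilon>k/(20n)$, and (2) gives $an\le60$. By (4), we must have $a\ge m>\gamma\ge\phi/2$. Consequently
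$$\phi n\le120,\qquad bn\le3ak,\qquad \eta\le6ak\le360/C.$$

**Applying the expansion.** Lemmas 3 and 4 now apply. Since $bn^2\le3an^2/C$, for large $C$ we have $T\le T_0-\kappa_2an^2$ with an absolute constant $\kappa_2>0$. The assumption on $\varepsilon$ gives $bT_0\le\phi(k-1)/2$. Therefore

$$\frac{P_c}{P_a}\le1+(\phi-a)\frac{k-1}2-\kappa_2abn^2+O(a^2k^2).\tag{8}$$

If $\phi\le a/2$, the second term is at most $-ak/8$. It outweighs the error because $ak\le60/C$. So $P_c<P_a$, a contradiction.

If $\phi>a/2$, then $bn\ge ak/40$. The third term of (8) is then at most $-\kappa_2Ca^2k^2/40$, which outweighs the error. Hence
$$P_c/P_a<1+(\phi-a)(k-1)/2 .$$
For $\phi\le a$, this again gives $P_c<P_a$.

Finally, let $\phi>a$. For $0<t\le\phi$, the quantity $-\frac d{dt}\log[n]_t$ is the mean of a law on $\{0,\dots,n-1\}$ whose atoms are all at least $e^{-120}/n$. Thus, for large $C$,

$$\frac{P_h}{P_a}\ge1+\log\frac{[n]_a}{[n]_\phi}\ge1+(\phi-a)e^{-120}\,\frac{n-1}2\ge1+(\phi-a)\frac{k-1}2 .$$

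So $P_c<P_h$, which is also a contradiction. ∎

### Proof of Corollary 2

Take $w_0=1-1/(4C)$. If $n\ge Ck$, apply Theorem 4. If $n<Ck$, then
$$1-w\le\frac1{4C}<\frac{k}{4n}<\frac{k-1}{2(n-1)}.$$
By Theorem 3 the triple is not attainable, and the inequality $k+1<(1-w)(n+1)$ fails as well. ∎

### Proof of Theorem 5

Fix $n,k,w$; constants in this proof may depend on them. First take $\mu_1=\dots=\mu_{n-1}=0$ and $\mu_n=-\Delta$. Let $q_a$ and $q_c$ be the probabilities that the algorithm and the joint system select $x_n$. By symmetry,
$$P_a=P_h=\frac{1-q_a}{n-1},\qquad P_c=\frac{1-q_c}{n-1}.$$
We show that $q_c<q_a$ for large $\Delta$.

The algorithm selects $x_n$ if its score lies in $(-\Delta/n,-\Delta/n+1]$ and all other scores lie in $[-\Delta/n-1,-\Delta/n]$. Hence

$$q_a\ge\exp\Big(-\frac{\Delta^2}2\cdot\frac{n-1}n-O(\Delta)\Big).$$

Consider an item whose mean is $\delta$ below that of $j$ given items. It beats them all only if it beats their average, which has probability at most $\exp(-\delta^2j/(2(j+1)))$.

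To enter $S$, item $x_n$ must beat some $n-k$ items with $\delta=\Delta$. Every position $j\le k$ has $\mu_j=0$. So, to win, $x_n$ must then beat $k-1$ items in the human's scores with $\delta=\varepsilon\Delta$. Thus

$$q_c\le\binom{n-1}{n-k}\exp\Big(-\frac{\Delta^2}2\Big(\frac{n-k}{n-k+1}+\varepsilon^2\,\frac{k-1}k\Big)\Big).$$

We have
$$\frac{n-1}n-\frac{n-k}{n-k+1}=\frac{k-1}{n(n-k+1)}<\varepsilon^2\,\frac{k-1}k$$
by hypothesis, so $q_c/q_a\to0$ as $\Delta\to\infty$. Fix $\Delta$ with $q_c<q_a$. All success probabilities are continuous in $\mu$, so complementarity persists under a small perturbation that makes the values strictly decreasing. ∎
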